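\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The strongest pure higher order dependence: exponential limits for distance multivariance and noncommutative extremal examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
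\maketitle

\begin{abstract}
A dependence of $n$ random vectors is pure if any $n-1$ of them are independent. Distance multivariance is positive for every such dependence, and we determine how large it can be. For a fixed marginal distribution and a fixed distance with finite mean, the supremum of squared normalized multivariance is $\kappa^n$, up to a factor polynomial in $n$. Here $\kappa$ is the value of a semidefinite optimization problem for one marginal, and $\kappa<1$ unless the marginal is a fair coin. For real variables and the Euclidean distance the classical coin examples attain this rate. For uniform marginals on the sphere in $\R^d$, $d\ge3$, and the same distance, all examples built from a sum in a commutative group are exponentially weaker, whereas anticommuting matrices attain the rate.

For marginals with more than two values, and under a second moment condition, the distribution-free test needs $\kappa^{-n}$ samples, up to a polynomial factor, against its \emph{most favorable} pure alternative. For univariate normal marginals this is $(1+\sqrt2)^n$ with the Euclidean distance, and no distance lowers the base below $\pi/2$. If the variables are observed through independent noise with finite $\chi^2$-information, an analogous rate is optimal among all tests.
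\end{abstract}

\noindent\textit{Keywords:} higher order dependence, distance multivariance, testing independence, sample size lower bound, curse of dimension, 2-summing norm, Clifford algebra.

\section{Introduction}

Random vectors $X_1,\dots,X_n$ can be dependent although they are $(n-1)$-independent, that is, although every proper subfamily is independent. We call this a \emph{pure} dependence of order $n$. Distance multivariance \cite{BKS} vanishes for $(n-1)$-independent vectors only if they are independent. B\"ottcher \cite{Boet} uses this to estimate and draw dependence structures, and each dependency node of his full dependence structure is a pure dependence. His Test 4.1 is consistent against every pure alternative, and his Corollary 6.2 gives strongly consistent estimators of the structure.

These results concern a fixed order. For growing order, \cite{Boet} observes a curse of dimension for \emph{total} multivariance, caused by averaging over $2^n-n-1$ subfamilies. Multivariance itself involves no averaging. For the parity of fair coins \cite[Example 9.3]{Boet} its normalized value is 1 at every order, and order 11 is detected reliably from 20 samples. One might therefore hope that, for other marginals too, at least the strongest pure dependencies stay visible. We show that the fair coin is the only marginal for which the normalized value does not decay exponentially, and we find the exact rate.

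\begin{itemize}
\item \textbf{The largest multivariance of a pure dependence} (Section \ref{sec:max}). To each non-degenerate marginal and each distance with finite mean we attach a number $\kappa_i\in(0,1]$. For $n\ge3$ the supremum of squared normalized multivariance over all $(n-1)$-independent laws with these marginals satisfies
\[
\frac{\kappa_1\cdots\kappa_n}{864\,n^3\log(5n)}\ \le\ \sup\cM^2(X_1,\dots,X_n)\ \le\ \kappa_3\cdots\kappa_n .
\]
Marginals, dimensions and distances may all differ.

\item \textbf{Noncommutative extremal examples} (Section \ref{sec:compare}). The usual examples of pure dependence prescribe a sum modulo 2 or modulo 1. For the Euclidean distance and uniform marginals on the sphere in $\R^d$, $d\ge3$, no sum in any compact commutative group reaches the optimal exponential rate. An explicit product of anticommuting matrices is optimal up to a factor depending only on $d$.

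\item \textbf{The best-case sample size} (Section \ref{sec:dfree}). Consider identical marginals with more than two values and a distance with finite second moment. Up to polynomial factors, the distribution-free test needs $\kappa^{-n}$ samples before it reliably detects \emph{any} pure dependence of order $n$, and this number suffices for some. For univariate normal marginals $\kappa=\sqrt2-1$ with the Euclidean distance, and the supremum of $\kappa$ over all admissible distances is $2/\pi$ (Section \ref{sec:examples}).

\item \textbf{A bound for all tests under noise} (Section \ref{sec:noise}). Suppose that the variables pass independently through a noisy channel with finite $\chi^2$-information, as the perturbed coins of \cite[Example 9.4]{Boet} do. Then the same optimization problem gives the exact exponential rate for the best test against the best latent dependence. For standard normal variables with standard normal noise the required sample size has order $3^n$.
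\end{itemize}

The size of pure dependence has been studied for uniform marginals. Nelsen and \'Ubeda-Flores \cite{NU} give pointwise bounds for pairwise independent copulas. Kokol Bukov\v{s}ek, Stopar and Trutschnig \cite{KST} treat $(n-1)$-independent copulas in the uniform metric and in the metric $D_1$. Gladkov, Kolesnikov and Zimin \cite{GKZ} optimize linear functionals over such laws and find that bitwise addition is extremal for $\E(X_1X_2X_3)$. For multivariance, the effect of $n$ on the null distribution is analyzed in \cite{BB}. That noise hides an \emph{additive} dependence exponentially well is known in cryptography \cite{CJRR}; see also \cite{BDIR}. We are not aware of an earlier determination of the rate over all $(n-1)$-independent laws with general marginals.

The closest mathematical result belongs to Banach space theory. Aubrun and M\"uller-Hermes \cite[Theorem 4.3]{AMH} prove that the norms of the tensor powers of an operator into a Hilbert space grow at the rate of its 2-summing norm. Translated to our setting, this gives the exponential rate for identical marginals and a class of bounded densities, and we use their Gaussian tensor argument. Remark \ref{rem:AMH} gives the translation and states what Theorem \ref{thm:main} adds. Other borrowed ideas are credited where they occur. The longer proofs are collected in Section \ref{sec:proofs}.

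For applications the results answer two questions.
\begin{enumerate}
\item \textit{Which orders can $N$ samples reveal?} Under the assumptions of Section \ref{sec:dfree}, the distribution-free test reaches order $(1+o(1))\log N/\log(1/\kappa)$ and no further. Beyond this order, a missing dependency node is no evidence of independence.
\item \textit{Is a detected dependence really pure?} An overlooked dependence of low order can show up as a node of higher order \cite[Remark 6.1]{Boet}. If the population value $\cM^2$ of a tuple exceeds the upper bound above, then some proper subfamily is dependent.
\end{enumerate}

\section{Distance multivariance of a pure dependence}\label{sec:max}

Throughout, $n\ge3$ and $X_i$ has a non-degenerate law $\mu_i$ on $\R^{d_i}$. A prime denotes an independent copy. Let $\cP_n$ be the set of $(n-1)$-independent laws with marginals $\mu_1,\dots,\mu_n$. Under such a law each of $X_1$, $X_2$ is independent of $(X_3,\dots,X_n)$. Hence, for nonnegative functions $\xi_i$ of $X_i$, the conditional Cauchy--Schwarz inequality gives
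\begin{equation}\label{eq:CS}
\E(\xi_1\xi_2\mid X_3,\dots,X_n)\le\|\xi_1\|_2\|\xi_2\|_2
\quad\text{and}\quad
\E\prod_{i=1}^n\xi_i\le\|\xi_1\|_2\|\xi_2\|_2\prod_{i=3}^n\E\xi_i .
\end{equation}

As in \cite{BKS,Boet}, a \textbf{distance} is a function $\psi_i(x)=\int(1-\cos(x\cdot t))\,\rho_i(dt)$, where $\rho_i$ is a symmetric L\'evy measure with full support. We assume $\E\psi_i(X_i)<\infty$ and put $a_i:=\E\psi_i(X_i-X_i')\in(0,\infty)$. Let $f_i$ be the characteristic function of $X_i$. Then \textbf{normalized multivariance} is given by
\[
\cM^2(X_1,\dots,X_n)=\frac1{a_1\cdots a_n}\int\Big|\E\prod_{i=1}^n\big(\ee^{\ii X_i\cdot t_i}-f_i(t_i)\big)\Big|^2\,\rho_1(dt_1)\cdots\rho_n(dt_n).
\]

A \textbf{feature map} for $X\sim\mu$ is a measurable map $\phi$ into a real separable Hilbert space with $\E\phi(X)=0$ and $\E\|\phi(X)\|^2=1$. The feature map of multivariance is
\begin{equation}\label{eq:feature}
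\phi_i(x):=a_i^{-1/2}\big(t\mapsto\ee^{\ii x\cdot t}-f_i(t)\big),
\end{equation}
with values in the real Hilbert space of all $g\in L^2(\rho_i)$ with $g(-t)=\overline{g(t)}$. It satisfies
\[
a_i\langle\phi_i(x),\phi_i(y)\rangle=-\psi_i(x-y)+\E\psi_i(x-X_i)+\E\psi_i(X_i-y)-a_i .
\]
Since $\rho_i$ has full support, continuous functions which agree $\rho_i$-a.e.\ agree everywhere. Thus the continuous map \eqref{eq:feature} has no zero, and by the linear independence of exponentials it sends distinct points to affinely independent vectors.

For $P\in\cP_n$ normalized multivariance equals
\begin{equation}\label{eq:M}
\cM(P)=\big\|\E_P\big(\phi_1(X_1)\otimes\dots\otimes\phi_n(X_n)\big)\big\|,
\end{equation}
where the norm is that of the Hilbert tensor product and the expectation exists by \eqref{eq:CS}. For other feature maps we take \eqref{eq:M} as the definition of $\cM(P)$. Our object is
\[
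S_n:=\sup_{P\in\cP_n}\cM^2(P).
\]

A \textbf{score} for $X\sim\mu$ is a measurable map $u$ into a real separable Hilbert space with $\|u\|\le1$ and $\E u(X)=0$. For bounded $u$ define the seminorm $q$ by
\begin{equation}\label{eq:q}
q(u)^2:=\|\E(\phi(X)\otimes u(X))\|^2=\E\big(\langle\phi(X),\phi(X')\rangle\,\langle u(X),u(X')\rangle\big).
\end{equation}
The \textbf{visibility} of $(\mu,\phi)$ and its versions of rank $k$ are
\begin{equation}\label{eq:kappa}
\kappa:=\sup\{q(u)^2: u\text{ is a score}\},\qquad
\kappa^{(k)}:=\sup\{q(u)^2: u\text{ is a score with values in }\R^k\}.
\end{equation}
Since $q(u)^2$ is additive over the coordinates of $u$, we have $\kappa^{(k)}\uparrow\kappa$. For the map \eqref{eq:feature}, $a\kappa$ is the supremum of $-\E(\psi(X-X')C(X,X'))$ over the Gram kernels $C$ with $C(x,x)\le1$ and $\E C(X,X')=0$. If $\mu$ has finite support this is a semidefinite program, a variant of the relaxation of the maximum bisection problem in \cite{FJ}.

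The eigenvalues of the kernel $\langle\phi(x),\phi(y)\rangle$ on $L^2(\mu)$ are nonnegative and sum to 1. Let $\lambda_{\max}$ be the largest one.

\begin{proposition}[Properties of the visibility]\label{prop:kappa}
Every feature map satisfies
\[
0<\kappa^{(1)}\le\kappa\le\min\Big\{\lambda_{\max},\ \inf_c\big(\E\|\phi(X)-c\|\big)^2\Big\}\le1 .
\]
For the map \eqref{eq:feature}, $\kappa=1$ holds if and only if $\mu$ is uniform on two points.
\end{proposition}

\begin{proof}
Choose $v$ such that $s:=\sgn\langle\phi,v\rangle$ is not a.e.\ zero. Then $u=(s-\E s(X))/2$ is a score with $q(u)>0$. Any score with coordinates $u_j$ satisfies $q(u)^2\le\lambda_{\max}\sum_j\E u_j(X)^2\le\lambda_{\max}$, and also $q(u)=\|\E((\phi(X)-c)\otimes u(X))\|\le\E\|\phi(X)-c\|$.

If $\kappa=1$, then $\lambda_{\max}=1$ and $\E\|\phi(X)\|=1$. So $\phi(X)$ lies on a line and has norm 1. Being centered, it takes two values with probability $1/2$ each, and \eqref{eq:feature} is injective. For the converse take $u=\pm1$.
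\end{proof}

\begin{theorem}[Largest multivariance of a pure dependence]\label{thm:main}
Let $n\ge3$ and let $\phi_1,\dots,\phi_n$ be feature maps for $\mu_1,\dots,\mu_n$. Then
\begin{enumerate}[(a)]
\item $S_n\le\prod_{i=3}^n\kappa_i$,
\item $S_n\ge2^{1-k}\prod_{i=1}^n\kappa_i^{(k)}$ for every $k\ge1$,
\item $S_n\ge L_n^{-1}\prod_{i=1}^n\kappa_i$, where $L_n:=864\,n^3\log(5n)$.
\end{enumerate}
The bounds (b) and (c) also hold if the supremum is restricted to laws with a density in $[0,2]$ with respect to $\mu_1\otimes\dots\otimes\mu_n$.
\end{theorem}

For identical factors this gives $S_n^{1/n}\to\kappa$. If in addition $\kappa=\kappa^{(k)}$ for some $k$, then $S_n/\kappa^n$ stays between two positive constants.

\begin{proof}
(a) For $2\le j\le n$ let
\[
v_j(X_{j+1},\dots,X_n):=\E\big(\phi_1(X_1)\otimes\dots\otimes\phi_j(X_j)\mid X_{j+1},\dots,X_n\big).
\]
Then $\|v_n\|=\cM(P)$, and $\|v_2\|\le1$ a.e.\ by \eqref{eq:CS}. Let $2\le j<n$. The variables $X_{j+1},\dots,X_n$ are independent, so conditioning a function of them on $X_{j+2},\dots,X_n$ amounts to integrating over $x_{j+1}$. The tower property gives, for almost every $z=(x_{j+2},\dots,x_n)$,
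\[
\int v_j(x,z)\,\mu_{j+1}(dx)=0,\qquad v_{j+1}(z)=\int v_j(x,z)\otimes\phi_{j+1}(x)\,\mu_{j+1}(dx).
\]
The first identity holds because the variables other than $X_{j+1}$ are independent and $\phi_1(X_1)$ is centered. Thus $v_j(\cdot,z)$ is a multiple of a score, and $\operatorname{ess\,sup}\|v_{j+1}\|^2\le\kappa_{j+1}\operatorname{ess\,sup}\|v_j\|^2$. Induction proves (a).

(b) Let $u_1,\dots,u_n$ be scores with values in $\R^k$. Suppose that $h$ is a multilinear function of $u_1(x_1),\dots,u_n(x_n)$ with $|h|\le1$. Its integral over any one variable vanishes. Therefore $P_h:=(1+h)\,\mu_1\otimes\dots\otimes\mu_n$ belongs to $\cP_n$, and
\begin{equation}\label{eq:Ph}
\cM^2(P_h)=\E_0\Big(h(X_1,\dots,X_n)\,h(X_1',\dots,X_n')\prod_{i=1}^n\langle\phi_i(X_i),\phi_i(X_i')\rangle\Big),
\end{equation}
where all $2n$ variables are independent under $\E_0$.

We represent vectors by anticommuting matrices, a device used by Tsirelson \cite{Tsi} for quantum correlations. There are real symmetric matrices $\gamma_1,\dots,\gamma_k$ of size $D=2^{k-1}$ with $\gamma_j\gamma_l+\gamma_l\gamma_j=2\delta_{jl}\Id$. Indeed, start with $\gamma_1=1$, and pass from $k$ to $k+1$ by taking the matrices $\left(\begin{smallmatrix}0&\gamma_j\\ \gamma_j&0\end{smallmatrix}\right)$ together with $\left(\begin{smallmatrix}\Id&0\\0&-\Id\end{smallmatrix}\right)$. Put $U_i(x):=\sum_ju_{i,j}(x)\gamma_j$. Then
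\[
U_i(x)U_i(y)+U_i(y)U_i(x)=2\langle u_i(x),u_i(y)\rangle\,\Id .
\]
In particular $U_i(x)$ is a contraction. Since $X_i$ and $X_i'$ are exchangeable, we also get
\begin{equation}\label{eq:scalar}
\E_0\big(\langle\phi_i(X_i),\phi_i(X_i')\rangle\,U_i(X_i)U_i(X_i')\big)=q_i(u_i)^2\,\Id .
\end{equation}
For $b=1,\dots,D$ consider the matrix entry
\begin{equation}\label{eq:clifford}
h_b(x_1,\dots,x_n):=\big(U_1(x_1)\cdots U_n(x_n)\big)_{1b}.
\end{equation}
We have $|h_b|\le1$ and
\[
\sum_{b=1}^Dh_b(x)h_b(x')=\big(U_1(x_1)\cdots U_n(x_n)\,U_n(x_n')\cdots U_1(x_1')\big)_{11}.
\]
Insert this into \eqref{eq:Ph} and apply \eqref{eq:scalar} for $i=n,n-1,\dots,1$. The result is $\sum_b\cM^2(P_{h_b})=\prod_iq_i(u_i)^2$. One of the $D$ summands is at least the average, which proves (b).

(c) Here we reduce the scores to rank $18n^2$, keeping them centered, and replace \eqref{eq:clifford} by a random multilinear form. The details are in Section \ref{sec:proofc}.
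\end{proof}

\begin{remark}[Relation to tensor powers of operators]\label{rem:AMH}
Let $B$ be the operator $f\mapsto\E(f(X)\phi(X))$ on the centered functions in $L^\infty(\mu)$. Then $\sqrt\kappa$ is its 2-summing norm, cf.\ \cite[Eq.\ (3)]{AMH}. By \cite[Theorem 4.3]{AMH}, the $n$-th root of the norm of $B^{\otimes n}$, from the injective to the Hilbert tensor product, converges to the 2-summing norm. This yields the rate $\kappa$ for identical factors and laws $P_h$, where $h$ is a finite sum of products of bounded centered functions with $|h|\le1$.

Theorem \ref{thm:main} goes further in three ways. Part (a) covers all laws, including singular ones, and unbounded distances; the lower bounds on the sample size need this. Part (b) is explicit and loses no factor growing with $n$, whereas the random tensors of \cite{AMH} lose a factor $n\log n$ already at fixed rank. Part (c) holds for different factors and has an absolute constant, whereas the constant in \cite{AMH} depends on the rank.
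\end{remark}

\section{Comparison of commutative and noncommutative dependence}\label{sec:compare}

Let $G$ be a compact metrizable commutative group and $g\in G$. Let $V_1,\dots,V_{n-1}$ be independent and Haar distributed, and put $V_n:=g-V_1-\dots-V_{n-1}$. Given these, draw the $X_i$ independently, with the law of $X_i$ depending only on $V_i$. The resulting law is $(n-1)$-independent, and we call it \textbf{commutative}. We call it a \textbf{parity law} if $v+v=0$ for all $v\in G$. The colored tetrahedron, the coins and the perturbed coins of \cite[Examples 9.1--9.4]{Boet} are parity laws, as is the bitwise addition of \cite{GKZ}. The group may depend on $n$.

\begin{theorem}[Commutative laws use only rank two]\label{thm:comm}
For arbitrary feature maps, every commutative law $P\in\cP_n$ satisfies $\cM^2(P)\le\prod_{i=3}^n\kappa_i^{(2)}$. The supremum of $\cM^2$ over the parity laws in $\cP_n$ lies between $\prod_{i=1}^n\kappa_i^{(1)}$ and $\prod_{i=3}^n\kappa_i^{(1)}$.
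\end{theorem}

\begin{proof}
We use a Fourier expansion, as is customary for additive secret sharing \cite{BDIR}. Let $F_i(V_i):=\E(\phi_i(X_i)\mid V_i)$. For a character $\chi$ of $G$ put $\widehat F_i(\chi):=\E(\phi_i(X_i)\overline{\chi(V_i)})$, an element of the complexified Hilbert space. Parseval's identity gives $\sum_\chi\|\widehat F_i(\chi)\|^2\le1$. The expectation $\E\prod_i\chi_i(V_i)$ equals $\chi(g)$ if all $\chi_i$ equal $\chi$, and it is 0 otherwise. Hence
\begin{equation}\label{eq:fourier}
\E\bigotimes_{i=1}^n\phi_i(X_i)=\E\bigotimes_{i=1}^nF_i(V_i)=\sum_\chi\chi(g)\bigotimes_{i=1}^n\widehat F_i(\chi).
\end{equation}
The second equality is clear for trigonometric polynomials $F_i$. It extends to $L^2$ because both sides are bounded multilinear maps, by \eqref{eq:CS} and by Cauchy--Schwarz.

The trivial character contributes 0. For any other $\chi$, the function $u=\E(\overline{\chi(V_i)}\mid X_i=\cdot)$ is a score with values in $\mathbb C=\R^2$. So $\|\widehat F_i(\chi)\|^2=q_i(u)^2\le\kappa_i^{(2)}$. For a parity law $\chi$ is real, and the bound is $\kappa_i^{(1)}$. Use this in \eqref{eq:fourier} for $i\ge3$, together with $\sum_\chi\|\widehat F_1(\chi)\|\,\|\widehat F_2(\chi)\|\le1$. This proves both upper bounds.

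For the lower bound let $u_i$ be real scores. Take random signs $V_i$ with product 1 as above, and draw $X_i$ from $(1+V_iu_i)\mu_i$. The joint density is $1+\prod_iu_i$, so $\cM^2=\prod_iq_i(u_i)^2$.
\end{proof}

Spheres separate the ranks. This example goes back to Grothendieck, and the ratio $\theta_k/\theta_d$ below is the one found by Bri\"et, Buhrman and Toner \cite{BBT}. For a standard normal vector $\zeta_k$ in $\R^k$ let $\theta_k:=(\E|\zeta_k|)^2/k$. These numbers increase strictly to 1, and $\theta_1=2/\pi$, $\theta_2=\pi/4$, $\theta_4=9\pi/32$.

\begin{proposition}[Visibility on spheres]\label{prop:sphere}
Let $\mu$ be uniform on the unit sphere in $\R^d$, $d\ge3$, and let $\langle\phi(x),\phi(y)\rangle$ depend only on $x\cdot y$. Denote by $\lambda_\ell$ its eigenvalue on the spherical harmonics of degree $\ell$, and assume $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$. Then
\[
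\kappa=\kappa^{(d)}=\lambda_1\qquad\text{and}\qquad
\kappa^{(k)}\le\lambda_2+(\lambda_1-\lambda_2)\,\theta_k/\theta_d<\kappa\quad\text{for }k<d .
\]
\end{proposition}

\begin{proof}
The score $u(x)=x$ has $q(u)^2=\lambda_1=\lambda_{\max}$. Now let $u$ be a score with values in $\R^k$, let $Ax$ be its component of degree one, and put $W:=\E|AX|^2=\|A\|_F^2/d$. The expectation $\E|A\zeta_d|$ is a concave symmetric function of the $k$ squared singular values of $A$. It is therefore at most $\|A\|_F\sqrt{\theta_k}$. Consequently
\[
W=\E\langle u(X),AX\rangle\le\E|AX|=\frac{\E|A\zeta_d|}{\E|\zeta_d|}\le\sqrt{W\theta_k/\theta_d}.
\]
So $W\le\theta_k/\theta_d$, and $q(u)^2\le\lambda_1W+\lambda_2(1-W)$ gives the claim.
\end{proof}

For $\psi(x)=|x|$ the Funk--Hecke formula gives the classical values
\begin{equation}\label{eq:funk}
\lambda_1=\frac1{2d-1},\qquad\lambda_{\ell+1}=\frac{2\ell-1}{2\ell+2d-1}\,\lambda_\ell\quad(\ell\ge1).
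\end{equation}
Thus one of the laws given by \eqref{eq:clifford} with $u_i(x)=x$ has $\cM^2\ge2^{1-d}(2d-1)^{-n}$, and no law in $\cP_n$ exceeds $(2d-1)^{2-n}$. Every commutative law satisfies
\[
\cM^2\le\Big(\frac{c_d}{2d-1}\Big)^{n-2},\qquad c_d:=\frac{1+2d\,\theta_2/\theta_d}{2d+1}<1,
\]
and $c_d\to\pi/4$ as $d\to\infty$.

\section{Testing for pure higher order dependence}\label{sec:test}

From now on all marginals, distances and feature maps are identical and do not depend on $n$.

\subsection{The distribution-free test and the consistent estimator}\label{sec:dfree}

Let $(X_1^{(j)},\dots,X_n^{(j)})$, $j=1,\dots,N$, be independent samples and let $\phi$ be the map \eqref{eq:feature}. Write $\phi_{ij}:=\phi(X_i^{(j)})$, $\bar\phi_i:=N^{-1}\sum_j\phi_{ij}$ and $s_i:=N^{-1}\sum_j\|\phi_{ij}-\bar\phi_i\|^2$. Since $\|\phi(x)-\phi(y)\|^2=2\psi(x-y)/a$, the normalized doubly centered distance matrices of \cite{Boet} are
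\[
(\cA_i)_{jl}=\langle\phi_{ij}-\bar\phi_i,\phi_{il}-\bar\phi_i\rangle/s_i ,
\]
with $\cA_i=0$ if $s_i=0$. Test 4.1 of \cite{Boet} rejects independence if
\[
T:=N\cdot{}^N\!\cM^2=\frac1N\sum_{j,l=1}^N\prod_{i=1}^n(\cA_i)_{jl}>R .
\]
The \textbf{distribution-free test} takes for $R$ the $(1-\alpha)$-quantile of $\chi_1^2$, where $\alpha\le0.215$. The \textbf{consistent estimator} takes $R=CN^{1-\beta}$ with $\beta\in(0,1)$; the values used in \cite{Boet} are $C=2$ and $\beta=1/2$. These are the two choices which \cite[Section 6.1]{Boet} regards as feasible for structure detection. We study the \textbf{best-case power}
\[
\Pi_n:=\sup_{P\in\cP_n}\Prob_P(T>R).
\]

\begin{theorem}[Best-case sample size]\label{thm:power}
Assume that $\mu$ is not concentrated on two points and that $\E\psi^2(X)<\infty$. Let $n\to\infty$, and let $N=N_n\ge3$ and $R=R_n$ be deterministic with $\inf_nR_n>1$.
\begin{enumerate}[(a)]
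\item If $N\kappa^n/R\to0$, then $\Pi_n\le1/R+o(1)$. If in addition $N/n^2\to\infty$, then $\Pi_n\to0$.
\item If $N\kappa^n/(R\,n^3\log n)\to\infty$, then $\Pi_n\to1$. If $\kappa=\kappa^{(k)}$ for some $k$, then $N\kappa^n/R\to\infty$ is sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
Limit theorems for fixed $n$ do not apply here. We use the uniform estimates of Lemma \ref{lem:sample}. If $N/n^2\to\infty$, then along any sequence $P_n\in\cP_n$ its part (i) gives
\begin{equation}\label{eq:sandwich}
\sqrt T=(1+o_\Prob(1))\big(\sqrt N\,\cM(P_n)+\Delta_n\big)\quad\text{with}\quad|\Delta_n|\le1+o_\Prob(1).
\end{equation}

In case (a), Theorem \ref{thm:main}(a) gives $N\cM^2(P_n)/R\to0$. So \eqref{eq:sandwich} yields $\sqrt{T/R}\le R^{-1/2}+o_\Prob(1)$, which proves the second assertion. It also proves the first one along the indices with $N>n^3$. For $N\le n^3$, Lemma \ref{lem:sample}(ii) gives $\E T\le1+o(1)$ uniformly on $\cP_n$, and Markov's inequality applies.

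In case (b), $\kappa<1$ implies $N/n^2\to\infty$. By Theorem \ref{thm:main}(b) or (c) there are laws $P_n$ with $N\cM^2(P_n)/R\to\infty$. Now use \eqref{eq:sandwich}.
\end{proof}

Up to polynomial factors, the threshold is therefore $\kappa^{-n}$ for the distribution-free test and $\kappa^{-n/\beta}$ for the consistent estimator with $C\ge1$.

\subsection{Arbitrary tests for noisy observations}\label{sec:noise}

Now let $(Y_1,\dots,Y_n)$ have a \textbf{latent law} $P\in\cP_n$ with marginals $\mu$. We observe $X_1,\dots,X_n$, obtained by passing the $Y_i$ independently through the same Markov kernel. Let $\nu$ be the law of $X_1$. Assume that $(Y_1,X_1)$ has a density $p(y,x)$ with respect to $\mu\otimes\nu$, with \textbf{$\chi^2$-information}
\[
I:=\iint(p(y,x)-1)^2\,\mu(dy)\,\nu(dx)\in(0,\infty).
\]
Then $\phi(y):=I^{-1/2}(p(y,\cdot)-1)\in L^2(\nu)$ is a feature map. Its visibility $\kappa$ satisfies
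\begin{equation}\label{eq:eta}
\eta:=I\kappa=\sup\big\{\E\|\E(u(Y_1)\mid X_1)\|^2: u\text{ is a score}\big\}.
\end{equation}
If $p>0$ a.e., then $\eta<1$. Indeed, $\eta\le I\lambda_{\max}\le1$, and $I\lambda_{\max}=1$ would give a non-constant eigenfunction $f$ with $f(Y_1)=\E(f(Y_1)\mid X_1)$, which is impossible if $p>0$.

\begin{theorem}[Best-case sample size for all tests]\label{thm:noise}
In this setting let $n\ge3$, and consider $N$ independent samples of $(X_1,\dots,X_n)$.
\begin{enumerate}[(a)]
\item For every latent law in $\cP_n$, every test of level $\alpha$ for the hypothesis $\nu^{\otimes n}$ has power at most
\[
\alpha+\tfrac12\sqrt{\exp(NI^2\eta^{n-2})-1}.
\]
\item There are a latent law in $\cP_n$ and a test whose two error probabilities sum to at most $24L_n/(N\eta^n)$. If $\kappa=\kappa^{(k)}$, then $L_n$ can be replaced by $2^{k-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
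The observed law has the density $\E\prod_ip(Y_i,x_i)$ with respect to $\nu^{\otimes n}$. Write $p=1+\sqrt I\,\phi$ and expand the product. The terms of nonempty proper subfamilies vanish. So the density is $1+g$ with $g=I^{n/2}\,\E\bigotimes_i\phi(Y_i)$, and the $\chi^2$-divergence from $\nu^{\otimes n}$ is
\begin{equation}\label{eq:chi}
\mathcal D:=\int g^2\,d\nu^{\otimes n}=I^n\cM^2(P).
\end{equation}

By Theorem \ref{thm:main}(a), $\mathcal D\le I^2\eta^{n-2}$. For $N$ samples the divergence is $(1+\mathcal D)^N-1$, and the total variation distance is at most half its square root. This proves (a).

For (b), Theorem \ref{thm:main} provides a latent law with density in $[0,2]$ and $\mathcal D\ge\eta^n/(2L_n)$, or $\mathcal D\ge\eta^n/2^k$ in the finite rank case. The observed density is an average of the latent one, so $|g|\le1$. Under the hypothesis $g$ has mean 0 and variance $\mathcal D$. Under the alternative it has mean $\mathcal D$ and variance at most $2\mathcal D$. Reject if the sample mean of $g$ exceeds $\mathcal D/2$. By Chebyshev's inequality the error probabilities sum to at most $12/(N\mathcal D)$.
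\end{proof}

\begin{remark}[Scope of the bounds]
\begin{enumerate}
\item Theorem \ref{thm:noise}(a) covers resampling tests, data-driven distances and tests which know the alternative. Such a bound fails without noise: a known parity of signs is detected from a number of samples which does not depend on $n$.
\item Theorem \ref{thm:power} does not cover the resampling and Monte Carlo tests, whose rejection levels are random and need not stay away from 1. We have not determined their thresholds for noise-free data.
\item We do not know whether $L_n$ can be replaced by a constant in general. For each marginal whose visibility we compute exactly, the supremum in \eqref{eq:kappa} is attained at finite rank, so no polynomial factor is lost.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Real variables and the Euclidean distance]\label{ex:real}
Let $\mu$ be a law on $\R$ with finite mean and distribution function $F$, and let $\psi(x)=|x|$. Put $b:=\min(F,1-F)$. The identity $|x-y|=\int(1_{\{x\le s\}}-1_{\{y\le s\}})^2\,ds$ gives $a=2\int b(1-b)\,ds$ and, for every score,
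\[
q(u)^2=\frac2a\int\|\E(u(X)1_{\{X\le s\}})\|^2\,ds\le\frac2a\int b(s)^2\,ds .
\]
Equality holds for $u(x)=\sgn(x-\med X)$, with the value at the median chosen so that $u$ is centered. Since $\int b\,ds=\E|X-\med X|$, we obtain
\[
\kappa=\kappa^{(1)}=\frac{2\,\E|X-\med X|}{\E|X-X'|}-1,\qquad\kappa^n\le S_n\le\kappa^{n-2}.
\]
The lower bound is attained by a parity law. Some values are:
\begin{center}
\begin{tabular}{l|ccccc}
$\mu$&fair coin&uniform&normal&exponential&Laplace\\\hline
$\kappa$&$1$&$1/2$&$\sqrt2-1$&$2\log2-1$&$1/3$
\end{tabular}
\end{center}
For normal marginals the distribution-free test thus needs of order $(1+\sqrt2)^n$ samples in the best case. The consistent estimator with $\beta=1/2$ needs of order $(3+2\sqrt2)^n$.
\end{example}

\begin{example}[Normal marginals and arbitrary distances]\label{ex:normal}
In \cite[Remark 2.8]{Boet} it is suggested that another distance may increase the power. For univariate standard normal marginals the possible gain is limited:
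\begin{equation}\label{eq:twopi}
\sup_\psi\kappa=\frac2\pi ,
\end{equation}
where $\psi$ ranges over all distances, bounded or not. The proof is in Section \ref{sec:proofnormal}. Hence $\cM^2\le(2/\pi)^{n-2}$ for every pure dependence of normal variables and every choice of distances. The supremum is approached by $|x|^r$ as $r\uparrow2$, the limit in which multivariance turns into an extension of classical covariance.
\end{example}

\begin{example}[Quaternions]
Identify the unit sphere in $\R^4$ with the group of unit quaternions. Let $X_1,\dots,X_{n-1}$ be independent and uniform, and define $X_n$ by
\[
X_1X_2\cdots X_n=1 .
\]
These variables are $(n-1)$-independent. Take $\psi(x)=|x|$, so that $\lambda_1=1/7$ and $\lambda_2=1/63$ by \eqref{eq:funk}. The part of degree one of the kernel is $4\lambda_1\,x\cdot y$, whence $\cM^2\ge(4/7)^n\|\E\bigotimes_iX_i\|^2$. The multilinear form $\operatorname{Re}(x_1\cdots x_n)$ has $4^{n-1}$ nonzero coefficients, all equal to $\pm1$, and its expectation is 1. Thus $\|\E\bigotimes_iX_i\|^2\ge4^{1-n}$, and
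\[
4\cdot7^{-n}\le\cM^2(X_1,\dots,X_n)\le S_n\le49\cdot7^{-n}.
\]
Every commutative law with these marginals has $\cM^2\le49\cdot7^{-n}\,(73/81)^{n-2}$.
\end{example}

\begin{example}[Normal variables with normal noise]\label{ex:noise}
Let the latent variables be standard normal and $X_i=Y_i+\varepsilon_i$, with independent standard normal noise. We show in Section \ref{sec:proofnoise} that
\begin{equation}\label{eq:third}
I=1\qquad\text{and}\qquad\eta=\kappa=\kappa^{(1)}=\tfrac13 .
\end{equation}
By Theorem \ref{thm:noise}, with $o(3^n)$ samples the power of any test against any pure latent dependence exceeds its level by at most $o(1)$. The parity of the signs of the $Y_i$ is detected with $O(3^n)$ samples. The spectral bound $\kappa\le\lambda_{\max}=1/2$ would only give $2^n$.
\end{example}

\begin{example}[Directions with normal noise]
Let $Y_i$ be uniform on the unit sphere in $\R^d$, $d\ge3$, and $X_i=Y_i+r\varepsilon_i$ with $r>0$ and standard normal vectors $\varepsilon_i$. By convexity of the $\chi^2$-divergence, $I\le\ee^{4/r^2}$. For a spherical harmonic $f$ of degree $\ell$ the Funk--Hecke formula gives
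\[
\E(f(Y_1)\mid X_1=x)=\frac{\mathrm I_{\ell+d/2-1}(|x|/r^2)}{\mathrm I_{d/2-1}(|x|/r^2)}\,f(x/|x|).
\]
The modified Bessel functions $\mathrm I_s$ are positive and strictly decreasing in $s\ge0$. So the eigenvalues $\lambda_\ell$ decrease strictly, and Proposition \ref{prop:sphere} gives $\kappa^{(2)}<\kappa^{(d)}=\kappa$. By \eqref{eq:chi} and Theorem \ref{thm:comm}, any test needs at least of order $(I\kappa^{(2)})^{-n}$ samples against any commutative latent law. One of the latent laws given by \eqref{eq:clifford} is detected with $O((I\kappa)^{-n})$ samples, which is exponentially fewer. Thus the advantage of noncommutative dependence is not specific to multivariance.
\end{example}

\section{Further results and proofs}\label{sec:proofs}

\subsection{Rank reduction and the proof of Theorem \ref{thm:main}(c)}\label{sec:proofc}

Gaussian projection is a standard way to reduce the rank in semidefinite problems, see \cite{BOV}. In our problem the centering has to be preserved as well.

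\begin{lemma}\label{lem:rank}
For every feature map and every $k\ge1$ we have $\sqrt{\kappa^{(k)}}\ge(1-3/\sqrt{2k})\sqrt\kappa$.
\end{lemma}

\begin{proof}
Put $\epsilon:=1/\sqrt{2k}$. Let $u$ be a score with values in some $\R^l$, and let $\Gamma$ be a $k\times l$ matrix of independent $N(0,1/k)$ variables. Define
\[
z(x):=\Gamma u(x),\qquad e(x):=z(x)-\frac{z(x)}{\max(1,|z(x)|)},\qquad\bar e:=\int e\,d\mu .
\]
We have $|e|=(|z|-1)_+\le\frac12(|z|^2-1)_+$, and $|z(x)|^2$ is distributed as $|u(x)|^2\chi_k^2/k$. Hence $\E_\Gamma|e(x)|^2\le\frac14\Var(\chi_k^2/k)=\epsilon^2$ for every $x$, and $\E_\Gamma|\bar e|^2\le\epsilon^2$ by Jensen's inequality.

For each $\Gamma$ the function $z-e+\bar e$ is centered and bounded by $1+|\bar e|$. So $q(z-e+\bar e)\le(1+|\bar e|)\sqrt{\kappa^{(k)}}$. Next, $x\mapsto(e(x)-\bar e)/(2\epsilon)$ is a score with values in the Hilbert space of square integrable $\R^k$-valued functions of $\Gamma$. By \eqref{eq:q} this gives $\E_\Gamma q(e-\bar e)^2\le4\epsilon^2\kappa$. Finally $\E_\Gamma q(z)^2=q(u)^2$, again by \eqref{eq:q}. Minkowski's inequality yields
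\[
q(u)\le(1+\epsilon)\sqrt{\kappa^{(k)}}+2\epsilon\sqrt\kappa\le\sqrt{\kappa^{(k)}}+3\epsilon\sqrt\kappa .
\]
Take the supremum over $u$ and $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $S_n'\le S_n$ be the supremum over the laws with density in $[0,2]$, and let $u_i$ be scores with values in $\R^k$. Following \cite{AMH}, take a standard Gaussian tensor $g\in(\R^k)^{\otimes n}$. Let $|g|_*$ be the maximum of $|\langle g,y_1\otimes\dots\otimes y_n\rangle|$ over $y_1,\dots,y_n$ in the unit ball.

The unit ball has a $\frac1{2n}$-net with at most $(4n+1)^k$ points. Replacing the $y_i$ by net points one at a time shows that $|g|_*$ is at most twice the maximum over net points. If $\xi_1,\dots,\xi_m$ are centered normal variables of variance at most 1, then $\E\ee^{\xi_j^2/4}\le\sqrt2$, and Jensen's inequality gives $\E\max_j\xi_j^2\le4\log(\sqrt2\,m)$. For $n\ge3$ we conclude that
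\[
\E|g|_*^2\le16\log\big(\sqrt2\,(4n+1)^{nk}\big)\le16\,nk\log(5n).
\]
The function $h:=\langle g,u_1\otimes\dots\otimes u_n\rangle/|g|_*$ satisfies $|h|\le1$. By \eqref{eq:Ph} and \eqref{eq:q},
\[
\prod_{i=1}^nq_i(u_i)^2=\E\big(|g|_*^2\,\cM^2(P_h)\big)\le16\,nk\log(5n)\,S_n' .
\]
Choose $k=18n^2$ and take the supremum over the scores. By Lemma \ref{lem:rank}, $\prod_i\kappa_i^{(k)}\ge(1-\frac1{2n})^{2n}\prod_i\kappa_i\ge\frac13\prod_i\kappa_i$. This proves the claim, since $3\cdot16\cdot18=864$.
\end{proof}

\subsection{Sample multivariance of growing order}

For an integrable real random variable put $\delta(\xi):=\inf_c\E|\xi-c|$. This functional is 1-Lipschitz on $L^1$. If $\xi>0$ a.s., then $\delta(\xi)<\E\xi$; to see this, take $c>0$ with $\Prob(\xi\ge c)>1/2$.

Let $\xi_1,\dots,\xi_n$ be $(n-1)$-independent, identically distributed and square integrable. Then $\E\prod_i\xi_i-(\E\xi_1)^n=\E\prod_i(\xi_i-\E\xi_i)$. We apply Theorem \ref{thm:main}(a) and Proposition \ref{prop:kappa} to the standardized variables, the constant case being trivial, and obtain
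\begin{equation}\label{eq:product}
\Big|\E\prod_{i=1}^n\xi_i-(\E\xi_1)^n\Big|\le\Var(\xi_1)\,\delta(\xi_1)^{n-2}.
\end{equation}

In the notation of Section \ref{sec:dfree} put
\[
m:=\E\bigotimes_{i=1}^n\phi(X_i),\qquad\hat m:=\frac1N\sum_{j=1}^N\bigotimes_{i=1}^n(\phi_{ij}-\bar\phi_i).
\]
Then $\|m\|=\cM(P)$, and $T=N\|\hat m\|^2/\prod_is_i$ whenever the denominator is positive.

\begin{lemma}\label{lem:sample}
Assume that $\mu$ is not concentrated on two points and that $\E\psi^2(X)<\infty$.
\begin{enumerate}[(i)]
\item If $n\to\infty$ and $N/n^2\to\infty$, then along every sequence $P_n\in\cP_n$ we have $\prod_is_i\to1$ in probability and $\sqrt N\|\hat m-m\|\le1+o_\Prob(1)$.
\item There is $\omega=\omega(\mu,\psi)<1$ such that $\E T\le1+N^3\omega^{n-2}$ for all $n,N\ge3$ and $P\in\cP_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z:=\|\phi(X)\|^2>0$. The inequality $\psi(x-y)\le2\psi(x)+2\psi(y)$ gives $\E Z^2<\infty$. Let $\sigma^2:=\E\langle\phi(X),\phi(X')\rangle^2$, the sum of the squared eigenvalues. Three points of the support of $\mu$ have affinely independent images, so at least two eigenvalues are positive. Hence $\kappa\le\lambda_{\max}\le\sigma<1$. The $n$ data columns $(X_i^{(1)},\dots,X_i^{(N)})$ are $(n-1)$-independent, so \eqref{eq:CS} and \eqref{eq:product} apply to functions of them.

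(i) We have $s_i=N^{-1}\sum_j\|\phi_{ij}\|^2-\|\bar\phi_i\|^2$. Thus $\E\sum_i|s_i-1|\le n\big(\sqrt{\Var(Z)/N}+1/N\big)\to0$, which proves the first claim. The second is proved in three steps.

\emph{Step 1: empirical centering.} For $J\subset\{1,\dots,n\}$ put $\tilde m_J:=N^{-1}\sum_j\bigotimes_{i\in J}\phi_{ij}$, with $\tilde m_\emptyset=1$, and write $\tilde m$ for the full set. Expanding $\hat m$ gives
\[
\|\hat m-\tilde m\|\le\sum_{J\ne\emptyset}\|\tilde m_{J^c}\|\prod_{i\in J}\|\bar\phi_i\| .
\]
If $J^c\neq\emptyset$, then $J$ and $J^c$ both index independent families. So $\E\prod_{i\in J}\|\bar\phi_i\|^2=N^{-|J|}$ and $\E\|\tilde m_{J^c}\|^2=1/N$. The remaining term has expectation at most $N^{-n/2}$ by \eqref{eq:CS}. By Cauchy--Schwarz,
\[
\sqrt N\,\E\|\hat m-\tilde m\|\le(1+N^{-1/2})^n-1+N^{-(n-1)/2}\to0 .
\]

\emph{Step 2: off-diagonal terms.} With $\Phi_j:=\bigotimes_i\phi_{ij}$ we have
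\[
N\|\tilde m-m\|^2=\frac1N\sum_j\|\Phi_j-m\|^2+\frac1N\sum_{j\ne l}\langle\Phi_j-m,\Phi_l-m\rangle .
\]
In the last sum, terms of different unordered pairs are orthogonal, and double centering does not increase the $L^2$ norm of a kernel. Hence the last term has second moment at most
\[
2\,\E\langle\Phi_1,\Phi_2\rangle^2=2\,\E\prod_i\langle\phi_{i1},\phi_{i2}\rangle^2\le2(\E Z^2)^2\sigma^{2(n-2)}\to0,
\]
by \eqref{eq:CS}. Moreover $\|m\|^2\le\kappa^{n-2}\to0$. So it remains to show $N^{-1}\sum_jW_j\le1+o_\Prob(1)$ for $W_j:=\|\Phi_j\|^2$.

\emph{Step 3: diagonal terms.} Write $W_1=Z_1\cdots Z_n$ with $Z_i:=\|\phi_{i1}\|^2$. If $Z$ is constant, then $W_j=1$. Assume that it is not. Since $\delta(Z)<1$, \eqref{eq:product} gives $\E W_1\to1$. Put $V:=Z_3\cdots Z_n$. We have $W_1\le\max(Z_1^2,Z_2^2)V$, and each of $Z_1$, $Z_2$ is independent of $V$. Therefore
\[
\sup_{t>0}t\,\Prob(W_1>t)\le2\,\E Z^2\,\sup_{s>0}s\,\Prob(V>s).
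\]
Under the probability measure $\Prob^*:=V\cdot\Prob$, the variable $\log V$ is a sum of $n-2$ i.i.d.\ variables with a fixed non-degenerate law. For every $K>0$,
\[
s\,\Prob(V>s)=\E^*\Big(\frac sV1_{\{V>s\}}\Big)\le\ee^{-K}+\sup_x\Prob^*(x\le\log V\le x+K).
\]
For such a sum and fixed $K$ the last supremum is $O(n^{-1/2})$, by the Kolmogorov--Rogozin inequality \cite{Rog}. Thus $\sup_tt\,\Prob(W_1>t)\to0$. For $\epsilon,\tau>0$, truncation at $\tau N$ and Chebyshev's inequality give
\[
\Prob\Big(\frac1N\sum_jW_j>\E W_1+\epsilon\Big)\le N\,\Prob(W_1>\tau N)+\frac{\tau\,\E W_1}{\epsilon^2}.
\]
Letting $n\to\infty$ and then $\tau\to0$ completes the proof of (i).

(ii) The matrix $\cA:=\cA_1$ is positive semidefinite with trace $N1_{\{s_1>0\}}$. So its entries are bounded by $N$, we have $|\cA_{12}|\le(\cA_{11}+\cA_{22})/2$, and $\E\cA_{11}=\Prob(s_1>0)$. Put $\omega_N:=\max\{\delta(\cA_{11}),\E|\cA_{12}|\}\le\Prob(s_1>0)$. By \eqref{eq:product} and \eqref{eq:CS},
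\[
\E T=\E\prod_i(\cA_i)_{11}+(N-1)\,\E\prod_i(\cA_i)_{12}\le1+N^2\omega_N^{n-2}+(N-1)N^2\omega_N^{n-2}.
\]
It remains to show that $\sup_{N\ge3}\omega_N<1$.

Fix $N\ge3$. If $\mu$ has an atom, then $\omega_N\le\Prob(s_1>0)<1$. Otherwise the sample points are a.s.\ distinct, so $\phi_{11}-\bar\phi_1$ and $\phi_{12}-\bar\phi_1$ are linearly independent. Then $\cA_{11}>0$ and $|\cA_{12}|<(\cA_{11}+\cA_{22})/2$ a.s., and again $\omega_N<1$.

As $N\to\infty$, the law of large numbers gives $\cA_{jl}\to\langle\phi_{1j},\phi_{1l}\rangle$ a.s. The diagonal entries converge in $L^1$ by Scheff\'e's lemma. Then so does $\cA_{12}$, by uniform integrability. Hence $\limsup_N\omega_N\le\max\{\delta(Z),\sigma\}<1$.
\end{proof}

\subsection{The best distance for normal marginals (Example \ref{ex:normal})}\label{sec:proofnormal}

For $\psi(x)=|x|^r$ and $u=\sgn$ we have $q(u)^2=-\E(|X-X'|^r\sgn(XX'))/\E|X-X'|^r$. As $r\uparrow2$ this tends to $(\E|X|)^2=2/\pi$, which gives the lower bound in \eqref{eq:twopi}.

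Now take any distance and any score $u$. Let $u_{\rm o}$ and $u_{\rm e}$ be the odd and even parts of $u$. Both are centered, and $\|u_{\rm o}\|^2+\|u_{\rm e}\|^2\le1$. We have $a=\int(1-\ee^{-t^2})\,\rho(dt)$ and $a\,q(u)^2=\int\Lambda(t)\,\rho(dt)$, where
\[
\Lambda(t):=\|\E(\sin(tX)u_{\rm o}(X))\|^2+\|\E(\cos(tX)u_{\rm e}(X))\|^2 .
\]
It suffices to prove $\Lambda(t)\le\frac2\pi(1-\ee^{-y})$ for $t>0$ and $y:=t^2$. For any weight $w>0$ a.e.\ and any constant $c$, Cauchy--Schwarz gives
\begin{equation}\label{eq:weight}
\Lambda(t)\le\E w(X)\cdot\max\Big\{\E\frac{\sin^2(tX)}{w(X)},\ \E\frac{(\cos(tX)-c)^2}{w(X)}\Big\}.
\end{equation}

If $y\ge4/3$, take $w=1$ and $c=\ee^{-y/2}$. The two expectations are $(1-\ee^{-2y})/2$ and $(1-\ee^{-y})^2/2$. The claim follows from $(1+\ee^{-4/3})/2<0.632<2/\pi$.

If $y\le4/3$, take $w(x)=|x|$ and $c=1$. Then \eqref{eq:weight} reads $\Lambda(t)\le\frac2\pi\max\{Q_1(t),Q_2(t)\}$ with
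\[
Q_1(t):=\int_0^\infty\frac{\sin^2(tx)}x\,\ee^{-x^2/2}\,dx,\qquad Q_2(t):=\int_0^\infty\frac{(1-\cos(tx))^2}x\,\ee^{-x^2/2}\,dx .
\]
From $1-\cos s\le0.73|s|$ we get $Q_2(t)\le0.54\,y\le1-\ee^{-y}$. The sine transform of the Gaussian gives
\[
Q_1'(t)=\int_0^\infty\sin(2tx)\,\ee^{-x^2/2}\,dx=2t\,\ee^{-y}H(y),\qquad H(y):=\int_0^1\ee^{y(2s^2-1)}\,ds .
\]
The function $H$ is convex, $H(0)=1$, and
\[
H(4/3)=\ee^{-4/3}\sum_{j\ge0}\frac{(8/3)^j}{j!\,(2j+1)}<3.5\,\ee^{-4/3}<1 .
\]
So $H\le1$ on $[0,4/3]$, and integration yields $Q_1(t)\le1-\ee^{-y}$. This proves \eqref{eq:twopi}.\qed

\subsection{The rate for normal noise (Example \ref{ex:noise})}\label{sec:proofnoise}

Two conditionally independent copies of $Y:=Y_1$ given $X_1$ are standard normal with correlation $1/2$. Their density with respect to $\mu\otimes\mu$ is
\[
K(y,y'):=\int p(y,x)p(y',x)\,\nu(dx)=\frac2{\sqrt3}\exp\Big(-\frac{y^2+y'^2-4yy'}6\Big).
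\]
Hence $I=\E K(Y,Y)-1=1$ and $\langle\phi(y),\phi(y')\rangle=K(y,y')-1$. So \eqref{eq:eta} is a Gaussian noise stability problem for vector-valued functions, of the type studied in \cite{HNPTW}. We solve it directly. Put
\[
w(y):=\int K(|y|,y')\sgn(y')\,\mu(dy')=\Prob\big(|Y|\le|y|/\sqrt3\big).
\]
Then $q(\sgn)^2=\E w(Y)=\frac2\pi\arcsin\frac12=\frac13$. We claim that
\begin{equation}\label{eq:dual}
q(f)^2\le\E\big(w(Y)f(Y)^2\big)\quad\text{for all bounded centered real }f .
\end{equation}
Summing \eqref{eq:dual} over the coordinates of a score gives $\kappa\le\E w(Y)$, and hence \eqref{eq:third}. Both sides of \eqref{eq:dual} are additive over the odd and even parts of $f$, so we treat these separately.

Let $f$ be odd. The kernel $K_-(y,y'):=K(y,y')-K(y,-y')$ is symmetric and positive for $y,y'>0$, and $\int_0^\infty K_-(y,y')\,\mu(dy')=w(y)$. With $2f(y)f(y')\le f(y)^2+f(y')^2$ we obtain
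\[
q(f)^2=2\int_0^\infty\!\!\int_0^\infty K_-(y,y')f(y)f(y')\,\mu(dy)\,\mu(dy')\le\E\big(w(Y)f(Y)^2\big).
\]

Let $f$ be even and centered. Then $\phi(y)$ may be replaced in $q(f)$ by $\frac12(\phi(y)+\phi(-y))-\phi(0)$, whose squared norm is
\[
v(y):=\frac2{\sqrt3}\Big(\frac12\ee^{y^2/3}+\frac12\ee^{-y^2}-2\ee^{-y^2/6}+1\Big).
\]
By Cauchy--Schwarz, $q(f)^2\le\E(v(Y)/w(Y))\,\E(w(Y)f(Y)^2)$. The function $w$ is increasing and concave on $[0,\infty)$, with $w(0)=0$ and $w(2)>3/4$. Thus $1/w(y)\le\frac43\max\{1,2/|y|\}\le\frac43(1+y^{-2})$. For $c>-1/2$,
\[
\E\big((\ee^{-cY^2}-1)(1+Y^{-2})\big)=(1+2c)^{-1/2}-(1+2c)^{1/2}.
\]
In $\E(v(Y)(1+Y^{-2}))$ the contributions of $c=-1/3$ and $c=1$ cancel, and that of $c=1/6$ equals $2/3$. Therefore $\E(v(Y)/w(Y))\le8/9$, which proves \eqref{eq:dual}.\qed

\begin{thebibliography}{99}

\bibitem{AMH} G.~Aubrun and A.~M\"uller-Hermes. Limit formulas for norms of tensor power operators. arXiv:2410.23063, 2024.

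\bibitem{BDIR} F.~Benhamouda, A.~Degwekar, Y.~Ishai and T.~Rabin. On the local leakage resilience of linear secret sharing schemes. In \emph{Advances in Cryptology, CRYPTO 2018}. Springer, 2018.

\bibitem{BB} G.~Berschneider and B.~B\"ottcher. On complex Gaussian random fields, Gaussian quadratic forms and sample distance multivariance. arXiv:1808.07280, 2018.

\bibitem{Boet} B.~B\"ottcher. Dependence and dependence structures: estimation and visualization using the unifying concept of distance multivariance. arXiv:1712.06532.

\bibitem{BKS} B.~B\"ottcher, M.~Keller-Ressel and R.~L.~Schilling. Distance multivariance: New dependence measures for random vectors. \emph{Ann. Statist.} 47:2757--2789, 2019.

\bibitem{BBT} J.~Bri\"et, H.~Buhrman and B.~Toner. A generalized Grothendieck inequality and nonlocal correlations that require high entanglement. \emph{Comm. Math. Phys.} 305:827--843, 2011.

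\bibitem{BOV} J.~Bri\"et, F.~M.~de Oliveira Filho and F.~Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In \emph{Automata, Languages and Programming, ICALP 2010}. Springer, 2010.

\bibitem{CJRR} S.~Chari, C.~S.~Jutla, J.~R.~Rao and P.~Rohatgi. Towards sound approaches to counteract power-analysis attacks. In \emph{Advances in Cryptology, CRYPTO '99}. Springer, 1999.

\bibitem{FJ} A.~Frieze and M.~Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica} 18:67--81, 1997.

\bibitem{GKZ} N.~A.~Gladkov, A.~V.~Kolesnikov and A.~P.~Zimin. On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals. arXiv:1803.10447, 2018.

\bibitem{HNPTW} Y.~Hwang, J.~Neeman, O.~Parekh, K.~Thompson and J.~Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. In \emph{Proceedings of SODA 2023}. SIAM, 2023.

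\bibitem{KST} D.~Kokol Bukov\v{s}ek, N.~Stopar and W.~Trutschnig. How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286, 2026.

\bibitem{NU} R.~B.~Nelsen and M.~\'Ubeda-Flores. How close are pairwise and mutual independence? \emph{Statist. Probab. Lett.} 82:1823--1828, 2012.

\bibitem{Rog} B.~A.~Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6:94--97, 1961.

\bibitem{Tsi} B.~S.~Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. \emph{J. Soviet Math.} 36:557--570, 1987.

\end{thebibliography}

\end{document}
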